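\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JS}{\mathrm{JS}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Kernel Embeddings\\ and the Recovery of Likelihood Ratios from Gaussian Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

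\begin{document}
\maketitle

\begin{abstract}
We prove that the supports of two empirical kernel Gaussian embeddings determine the likelihood ratio of the underlying distributions. For a suitable fixed kernel on $\bbR^d$, and with no regularisation, the ratio of the distances from an embedded point to the two supports tends to \emph{zero} or to \emph{infinity}, at a stretched exponential rate, according as the likelihood ratio at that point lies above or below the ratio of the sample sizes. One kernel does this for all distributions that satisfy a logarithmic strengthening of non-atomicity, including distributions on manifolds and fractals. Non-atomicity alone is not enough. The supports therefore yield a Bayes-consistent classifier, a consistent estimator of the likelihood ratio, and an exactly valid two-sample test with the optimal exponent. Within a scale of kernels that contains the Mat\'ern and Gaussian families, the phenomenon occurs for all densities if and only if the kernel is infinitely differentiable but not analytic. In that case we find the exact exponential rate of the distance to the support, which is the spectral density of the kernel at the local Nyquist frequency of the sample. The main step is a bound on the approximate eigenvalue multiplicities of conditional correlation matrices, which we derive from a commutator identity.
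\end{abstract}

\section{Introduction}

Since the work of Neyman and Pearson \cite{NP}, the likelihood ratio has been the standard against which methods for telling two distributions apart are judged. Its level sets give the most powerful tests and the Bayes classifiers, and its law gives the best error exponents. When the distributions are known only through samples, the ratio has to be estimated. The usual estimators depend on a smoothing parameter that changes with the sample size, such as a number of neighbours \cite{Stone} or a ridge penalty \cite{KSS}; see \cite{Bach} for a recent spectral construction. Kernel two-sample tests \cite{Gretton} avoid the problem by comparing the means of the two samples in a reproducing kernel Hilbert space (RKHS).

Santoro, Waghmare and Panaretos \cite{SWP} found that second moments in the RKHS separate distributions far more sharply than means do. They attach to each distribution the Gaussian measure whose covariance is its kernel covariance embedding, and they prove that distinct non-atomic distributions receive mutually singular Gaussians. They explain this by the picture of two Gaussians lying on separate subspaces, and they propose that this geometry should lead to efficient inference. Two obstacles stand between the theorem and the proposal. Singularity records only \emph{whether} the distributions differ. It is also a population statement: the Gaussians built from two finite samples are almost surely singular even when the distributions are equal. The test of Santoro and Panaretos \cite{SP} handles the second obstacle by adding a ridge, which removes the singularity. This leaves open whether the separate subspaces themselves can be used for inference.

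Classifying a point by its nearest subspace in an RKHS is an old idea \cite{Tsuda,MM}, and regularised versions of the distance to that subspace are known to locate the support of a distribution \cite{DRT}. The closest result to ours is due to Pauwels, Bach and Vert \cite{PBV}. For Sobolev-type kernels, they show that a ridge-regularised population version of this distance recovers a bounded Lebesgue density at its points of continuity. Their passage to samples needs a ridge that is large compared with the sampling error. Without regularisation, the related evidence is discouraging. Minimum-norm interpolation with the Laplace kernel and other Sobolev kernels is inconsistent in fixed dimension \cite{RZ,Buchholz}, and Haas et al.\ \cite{Haas} restore consistency by changing the kernel with the sample size. The inverse-distance smoother of Devroye, Gy\"orfi and Krzy\.zak \cite{DGK} needs no tuning and is consistent for Lebesgue densities, but its risk decays only logarithmically \cite{MS}.

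This paper shows that the subspaces contain the entire likelihood ratio. For one fixed kernel, the nearer of the two supports is the one selected by the Neyman--Pearson rule, and it is nearer by a stretched exponential factor (Theorem~\ref{thm:main}). No Lebesgue density, moment bound or continuity is required. We deduce an estimator of the likelihood ratio that has no parameter to adjust with the sample size and converges polynomially under H\"older regularity (Theorem~\ref{thm:est}), together with asymptotically optimal classifiers and tests (Corollaries~\ref{cor:class} and~\ref{cor:test}). We then determine which kernels in a standard scale have this property (Theorem~\ref{thm:tri}). The two most common choices fail for opposite reasons: the Laplace kernel is too rough and the Gaussian kernel is too smooth.

\section{High-Level Overview of the Results}

Let $k$ be a kernel with RKHS $\cH$ and feature map $x\mapsto k_x$. The Gaussian embedding of a distribution $\bbP$, as defined in \cite{SWP}, is
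\[
\cN_\bbP=\cN(0,\bS_\bbP),\qquad \bS_\bbP=\int k_x\otimes k_x\,d\bbP(x).
\]
If $\bbP_n$ is the empirical measure of $X_1,\dots,X_n$, then the support of $\cN_{\bbP_n}$ is the span of $k_{X_1},\dots,k_{X_n}$. The same is true of the uncentred embedding. We keep this subspace and discard the mean and all the eigenvalues.

At the population level this would discard nearly everything. If $k$ is universal and $\bbP,\bbQ$ have full support, then $\cN_\bbP$ and $\cN_\bbQ$ both have topological support $\cH$. At the sample level, however, one can ask how quickly each subspace approaches a given feature vector. Our main result says that, for samples of sizes $n$ and $m$ with $m/n\to t$,
\begin{equation}\label{eq:law}
\frac{\dist(k_x,\supp\cN_{\bbP_n})}{\dist(k_x,\supp\cN_{\bbQ_m})}\ \longrightarrow\
\begin{cases}
0, & \text{if } \dfrac{d\bbP}{d\bbQ}(x)>t,\\[2ex]
\infty, & \text{if } \dfrac{d\bbP}{d\bbQ}(x)<t.
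\end{cases}
\end{equation}
In words,
\begin{center}
\emph{the likelihood ratio at $x$ is the number of observations from $\bbQ$ that are needed,\\ per observation from $\bbP$, to bring the two Gaussian supports equally close to $k_x$.}
\end{center}

The left side of \eqref{eq:law} has a likelihood interpretation of its own. As $\lambda\downarrow0$, the quantity $\lambda\langle k_x,(\bS_{\bbP_n}+\lambda)^{-1}k_x\rangle$ tends to the squared distance in the numerator. So the nearer support determines the sign of the \emph{Gaussian} log-likelihood ratio at $k_x$ when the ridge is removed. Statement \eqref{eq:law} says that this singular Gaussian test agrees with the likelihood ratio test between $\bbP$ and $\bbQ$.

The proof rests on four facts about the logarithm of the distance from $k_x$ to the span of a sample. Observations far from $x$ have little effect on it. A few arbitrarily placed observations have no more effect than a slightly larger number of random ones. An independent sample that is slightly larger does nearly as well as the original. Finally, enlarging a sample by a small proportion has a very large effect. The second fact holds for all strictly positive definite kernels, and it replaces the geometric covering lemma in Stone's theory of nearest neighbours \cite{Stone}. The fourth is the main difficulty, because the sampling distribution can be very irregular.

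\section{Background and Preliminaries}

\subsection*{Kernels and Their Order}

We say that a kernel on $\bbR^d$ has \emph{order} $a\ge0$ if
\begin{equation}\label{eq:kernel}
k(x,y)=\int e^{i\xi\cdot(x-y)}w(\xi)\,d\xi,\qquad w(\xi)\asymp(1+|\xi|)^{-\beta}\exp(-b|\xi|^a),
\end{equation}
where $w$ is even, $b>0$, $\beta\in\bbR$, and $\beta>d$ if $a=0$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants. Such a kernel is bounded, continuous and universal \cite{SFL}, and the feature vectors of distinct points are linearly independent. Writing $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$, the norm of $\cH$ is given by $\|f\|^2=\int|\hat f|^2/w$. We use the same formula for complex-valued functions.

The Laplace and Mat\'ern kernels have order $0$, and the Gaussian kernel has order $2$. A kernel of order $a$ is infinitely differentiable exactly when $a>0$, and real analytic exactly when $a\ge1$. The basic example with $0<a<1$ is $w(\xi)=\exp(-|\xi|^a)$, for which $k(x,y)$ is a multiple of the isotropic $a$-stable density at $x-y$.

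\subsection*{Distances to Gaussian Supports}

For a finite set $Z\subset\bbR^d$, let $\cS(Z)=\operatorname{span}\{k_z:z\in Z\}$ and let $K_Z$ be the Gram matrix of $Z$. Define
\begin{equation}\label{eq:sigma}
\sigma(x\mid Z)=\dist(k_x,\cS(Z))=\sup\{|f(x)|:\|f\|\le1,\ f|_Z=0\},\qquad L(x\mid Z)=-\log\sigma^2(x\mid Z).
\end{equation}
The function $\sigma$ is the power function of scattered data approximation \cite{Wendland}. It is also the conditional standard deviation at $x$ of a Gaussian process with covariance $k$, observed on $Z$ without noise. The quantity $L(x\mid Z)$ increases with $Z$. By Schur complements,
\begin{equation}\label{eq:schur}
\sigma^2(x\mid Z)=\frac{\det K_{Z\cup\{x\}}}{\det K_Z}\quad(x\notin Z),\qquad
(K_Z^{-1})_{zz}=e^{L(z\mid Z\setminus\{z\})}\quad(z\in Z).
\end{equation}

\subsection*{Diffuse Measures}

Throughout, $X_1,X_2,\ldots\sim\bbP$ and $Y_1,Y_2,\ldots\sim\bbQ$ are independent observations in $\bbR^d$, and $X_{1:n}=\{X_1,\dots,X_n\}$. We write
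\[
\Gamma=\tfrac12(\bbP+\bbQ),\qquad p=\frac{d\bbP}{d\Gamma},\qquad q=\frac{d\bbQ}{d\Gamma}=2-p,\qquad \eta=\frac{p}{p+q}.
\]
The likelihood ratio is $p/q=\eta/(1-\eta)\in[0,\infty]$. For $s\ge0$, we call $\Gamma$ \emph{$s$-diffuse} if, for $\Gamma$-almost every $x$ and every integer $A\ge1$, there is $C_A(x)<\infty$ such that
\begin{equation}\label{eq:diffuse}
\Gamma(B(x,r))\le C_A(x)\,r^s\,\{\log(e/r)\}^{-A},\qquad 0<r\le1.
\end{equation}
A measure with a Lebesgue density is $s$-diffuse for every $s<d$. The case $s=0$ is a logarithmic strengthening of non-atomicity. It holds whenever $\Gamma$ gives no mass to sets of Hausdorff dimension zero, because the lower local dimension is then positive almost everywhere \cite[Chapter~10]{Falconer}. This includes densities on Lipschitz submanifolds of positive dimension, the Cantor measure, and all countable mixtures of such measures.

\section{Likelihood Ratios as Distances to Gaussian Supports: A Neyman--Pearson Phenomenon}\label{sec:main}

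Fix a kernel of order $a\in(0,1)$. We call the pair $(\bbP,\bbQ)$ \emph{admissible} if $\Gamma$ is $s$-diffuse for some $s\ge0$ with
\begin{equation}\label{eq:adm}
d-s<\frac{a}{1-a}.
\end{equation}
Pairs with Lebesgue densities are admissible for every $a\in(0,1)$. If $a>d/(d+1)$, then every pair with $0$-diffuse $\Gamma$ is admissible.

\begin{theorem}\label{thm:main}
Let $k$ have order $a\in(0,1)$ and let $(\bbP,\bbQ)$ be admissible. There is $c=c(a,d,s)>0$ with the following property. Let $x\sim\Gamma$ be independent of the samples, and let $n,m\to\infty$ with $m/n\to t\in(0,\infty)$. Then, with probability tending to one,
\[
\frac{\sigma(x\mid X_{1:n})}{\sigma(x\mid Y_{1:m})}\quad
\begin{cases}
\le\exp(-n^c), & \text{if } p(x)>t\,q(x),\\
\ge\exp(n^c), & \text{if } p(x)<t\,q(x).
\end{cases}
\]
\end{theorem}

In a classification problem, the ratio of the class sizes tends to the Bayes threshold. This gives the first application.

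\begin{corollary}\label{cor:class}
Under the same assumptions, consider i.i.d.\ labelled data with class distributions $\bbP,\bbQ$ and positive class probabilities. Assign $x$ to the class whose empirical Gaussian embedding has the support nearer to $k_x$. This rule almost surely labels every training point correctly, and its expected error converges to the Bayes error.
\end{corollary}

Varying the sample sizes moves the threshold through all of its values. This suggests the estimator
\begin{equation}\label{eq:etahat}
\hat\eta_n(x)=\frac1n\,\#\bigl\{1\le j<n:\ \sigma(x\mid X_{1:n-j})<\sigma(x\mid Y_{1:j})\bigr\}.
\end{equation}
All the distances in \eqref{eq:etahat} are obtained from one Cholesky factorisation for each sample.

\begin{theorem}\label{thm:est}
Let $k$ have order $a\in(0,1)$ and let $(\bbP,\bbQ)$ be admissible. Then
\[
\E\int|\hat\eta_n-\eta|\,d\Gamma\longrightarrow0.
\]
Suppose further that $\supp\Gamma$ is compact, that \eqref{eq:diffuse} holds on it with constants independent of $x$, and that $\eta$ is H\"older continuous on it. Then the left side is $O(n^{-c'})$, where $c'>0$ depends only on $a,d,s$ and the H\"older exponent.
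\end{theorem}

We next turn \eqref{eq:etahat} into a two-sample test by the method of betting \cite{SR}. The use of learned class probabilities to attain the information bound is known \cite{Ramdas}. The new point is that the Gaussian supports supply these probabilities.

Given $n$ observations from each distribution, draw independent fair signs $\eps_1,\eps_2,\ldots$. Let $Z_i$ be the next unread $X$ if $\eps_i=1$, and the next unread $Y$ otherwise. Let $\tau$ be the step at which one sample is exhausted. If $\nu_i$ is the smaller of the numbers of $X$'s and $Y$'s read before step $i$, put $\hat u_i=2\hat\eta_{\nu_i}-1$, with $\hat\eta_0=1/2$. Define
\[
W_n=\int_0^1\prod_{i\le\tau}\{1+\lambda\eps_i\hat u_i(Z_i)\}\,d\lambda,\qquad \mathfrak p_n=\min(1,1/W_n).
\]
Write $\JS(\bbP,\bbQ)=\frac12\int(p\log p+q\log q)\,d\Gamma$ for the Jensen--Shannon divergence.

\begin{corollary}\label{cor:test}
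If $\bbP=\bbQ$, then $\Pr(\mathfrak p_n\le\alpha)\le\alpha$ for all $n$ and all $\alpha\in(0,1)$. For every admissible pair,
\[
-\frac1{2n}\log\mathfrak p_n\longrightarrow\JS(\bbP,\bbQ)\quad\text{in probability}.
\]
No valid sequence of $p$-values for the two-sample problem has a larger exponent at any pair.
\end{corollary}

The singularity theorem of \cite{SWP} needs only non-atomicity. At the sample level, some quantitative form of that assumption is necessary.

\begin{proposition}\label{prop:atom}
For every kernel of order $a\in(0,1)$ there are non-atomic $\bbP,\bbQ$ such that, for $x\sim\Gamma$,
\[
\limsup_{n\to\infty}\Pr\{p(x)>q(x)\ \text{and}\ \sigma(x\mid X_{1:n})>\sigma(x\mid Y_{1:n})\}>0.
\]
\end{proposition}

\section{The Roles of Smoothness vs Analyticity}

All the kernels in \eqref{eq:kernel} are universal, so all of them separate distributions at the population level. Their empirical supports behave very differently. Let $v_d$ denote the volume of the unit ball.

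\begin{theorem}\label{thm:tri}
Let $k$ have order $a$, and let $\bbP,\bbQ$ have Lebesgue densities $p_0,q_0$. In (ii) and (iv), the point $x$ has any absolutely continuous law and is independent of the samples.
\begin{enumerate}
\item[(i)] If $a=0$ and $m/n\to t\in(0,\infty)$, then for almost every $x$ with $p_0(x)q_0(x)>0$, both strict orderings of $\sigma(x\mid X_{1:n})$ and $\sigma(x\mid Y_{1:m})$ have probability bounded away from zero for large $n$.
\item[(ii)] If $0<a<1$, then
\[
\frac{L(x\mid X_{1:n})}{n^{a/d}}\longrightarrow b\,(2\pi)^a\Bigl(\frac{p_0(x)}{v_d}\Bigr)^{a/d}\quad\text{in probability}.
\]
\item[(iii)] If $a=1$, there are uniform distributions $\bbP,\bbQ$ on cubes such that, for $x\sim\bbQ$,
\[
\limsup_{n\to\infty}\Pr\{p_0(x)=0\ \text{and}\ \sigma(x\mid X_{1:n})<\sigma(x\mid Y_{1:n})\}>0.
\]
\item[(iv)] If $a>1$, then
\[
\frac{L(x\mid X_{1:n})}{n^{1/d}\log n}\longrightarrow\frac2d\Bigl(1-\frac1a\Bigr)(d!)^{1/d}\quad\text{in probability}.
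\]
\end{enumerate}
Consequently, the nearer support agrees asymptotically with the Neyman--Pearson rule for all pairs of densities and all $t$ if and only if $k$ is infinitely differentiable and not analytic.
\end{theorem}

Near $x$ the sample has about $np_0(x)$ points per unit volume. This is the Nyquist density \cite{Landau} for the ball of frequencies of radius $2\pi(np_0(x)/v_d)^{1/d}$. Part (ii) says that, on the logarithmic scale, $\sigma^2(x\mid X_{1:n})$ equals $w$ on the boundary of that ball. In particular, a single Gaussian support gives a consistent estimator of an arbitrary density.

In part (i), the distance is governed by a few neighbours of $x$, so their randomness does not average out. In parts (iii) and (iv), distant observations matter as much as nearby ones. This non-locality of analytic kernels is familiar; see \cite{KO}. The limit in (iv) depends on neither $\bbP$ nor $x$, so for the Gaussian kernel and $t\ne1$ the nearer support is simply that of the larger sample.

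\section{Discussion}

The results give a sample-level meaning to the separation of measure described in \cite{SWP}. Although two empirical Gaussians are always singular, the position of their supports identifies every level set of the likelihood ratio. An arbitrarily small fixed excess of $p$ over $tq$ changes the ratio of distances by a factor that grows faster than any power of $n$. The procedure does not need to know the dimension of the set carrying the data, and that dimension may vary from place to place.

The results of Section~\ref{sec:main} transfer to any Polish space $\mathcal X$ through a Borel injection $\phi:\mathcal X\to\bbR^d$, which preserves likelihood ratios. One uses the kernel $k(\phi(x),\phi(y))$ and imposes \eqref{eq:diffuse} on the image of $\Gamma$. This kernel is continuous when $\phi$ is.

There are three limitations. We do not know whether condition \eqref{eq:adm} can be dropped when $a\le d/(d+1)$. We make no claim that the exponent in Theorem~\ref{thm:est} is minimax. Finally, the theorems concern exact arithmetic. By Theorem~\ref{thm:tri}(ii) the distances become extremely small, so the working precision must grow with the sample size.

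\section{Proofs of Main Results}

Constants $C$ may change from line to line. Until the proof of Theorem~\ref{thm:tri}(i), we assume $0<a<1$. By \eqref{eq:sigma}, replacing $w$ by a comparable function changes $L$ by a bounded amount, which does not affect the estimates that we need. We may therefore take
\[
w(\xi)=e^{-\omega(|\xi|)},\qquad \omega(r)=b(r+r_0)^a+\beta\log(r+r_0),
\]
with $r_0$ so large that $\omega'(r)\asymp(1+r)^{a-1}$ on $[0,\infty)$. Then
\begin{equation}\label{eq:moderate}
w(\xi)/w(\xi+\zeta)\le e^{C|\zeta|^a}\qquad(\xi,\zeta\in\bbR^d).
\end{equation}
Given $a'\in(a,1)$ and a compact subset of an open set $O$, there is a real $\chi\in C_c^\infty(O)$ that equals $1$ on the compact subset and satisfies $|\hat\chi(\zeta)|\le Ce^{-|\zeta|^{a'}}$. This is the existence of Gevrey test functions \cite[Sections~1.3--1.4]{Hormander}. We call such a $\chi$ a \emph{cutoff}.

The first lemma bounds the influence of distant points and of a single point.

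\begin{lemma}\label{lem:local}
Let $\gamma>a/(1-a)$ and let $Z,E$ be finite sets.
\begin{enumerate}
\item[(a)] If $0<h\le1$ and $E\cap B(x,h)=\emptyset$, then $L(x\mid Z\cup E)\le L(x\mid Z)+Ch^{-\gamma}$.
\item[(b)] If $y\ne x$, then $L(x\mid Z\cup\{y\})\le L(x\mid Z)+C+2\log^+(1/|x-y|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(u)=\int e^{i\zeta\cdot u}\nu(d\zeta)$ be real-valued and put $[\varphi]=\int e^{C|\zeta|^a}|\nu|(d\zeta)$. By \eqref{eq:moderate}, $\|\varphi f\|\le[\varphi]\,\|f\|$. If $\varphi$ vanishes on $E$, then \eqref{eq:sigma} gives
\begin{equation}\label{eq:mult}
L(x\mid Z\cup E)\le L(x\mid Z)+2\log\bigl([\varphi]/|\varphi(x)|\bigr).
\end{equation}
For (a), choose $a'\in(a,1)$ with $aa'/(a'-a)\le\gamma$, and a cutoff $\chi$ supported in the unit ball with $\chi(0)=1$. For $\varphi=\chi((\cdot-x)/h)$,
\[
[\varphi]\le C\int\exp\bigl(Ch^{-a}|\zeta|^a-|\zeta|^{a'}\bigr)\,d\zeta\le\exp\bigl(Ch^{-aa'/(a'-a)}\bigr).
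\]
For (b), take $\varphi(u)=\sin(\zeta\cdot(u-y))$, where $|\zeta|\le1$ and $\zeta\cdot(x-y)=\min(1,|x-y|)$.
\end{proof}

The second lemma compares arbitrary points with exchangeable ones. It uses only linear independence.

\begin{lemma}\label{lem:exchange}
Let $Z,E,T$ be finite sets with $T\cap Z=\emptyset$. At most $|E|$ points $z\in T$ satisfy
\[
L(z\mid Z\cup E)>L(z\mid Z\cup T\setminus\{z\})+2\log|T|.
\]
\end{lemma}

\begin{proof}
Let $T'$ be the set of these points, and put $\sigma_z=\sigma(z\mid Z\cup T\setminus\{z\})>0$. Let $u_z$ be the normalised component of $k_z$ orthogonal to $\cS(Z\cup T\setminus\{z\})$. Then $u_z\perp\cS(Z)$ and $\langle u_z,k_y\rangle=\sigma_y\delta_{zy}$ for $z,y\in T$. Let $\Pi$ be the orthogonal projection onto $\cS(Z\cup E)\ominus\cS(Z)$. For $z,y\in T'$,
\[
\bigl|\delta_{zy}-\langle u_z,\Pi k_y\rangle/\sigma_y\bigr|\le\sigma(y\mid Z\cup E)/\sigma_y<1/|T|.
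\]
Hence the matrix $(\langle u_z,\Pi k_y\rangle/\sigma_y)_{z,y\in T'}$ is invertible. Its rank is at most that of $\Pi$, which is at most $|E|$.
\end{proof}

The third lemma is a sharp-threshold argument. If $\Psi_j=\Psi(V_{1:j})$ for i.i.d.\ points $V_i$ and a set function $\Psi$, the Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives
\begin{equation}\label{eq:ES}
\Var\Psi_j\le j\,\E(\Psi_j-\Psi_{j-1})^2 .
\end{equation}

\begin{lemma}\label{lem:resample}
Let $\Phi$ be a measurable real function of finite sets, with $0\le\Phi(Z\cup\{y\})-\Phi(Z)\le\kappa$ for all $Z,y$. Let $U_1,U_2,\ldots,V_1,V_2,\ldots$ be i.i.d. For $n<n'$ and $\kappa,\Delta>0$,
\[
\Pr\{\Phi(U_{1:n})\ge\Phi(V_{1:n'})+\Delta\}\le2\delta,\qquad\text{where }\ \delta^2=\frac{n'\kappa}{(n'-n)\Delta}.
\]
\end{lemma}

\begin{proof}
Assume $\delta<1$, and choose $l$ with $\Pr\{\Phi(V_{1:n'})<l\}\le\delta\le\Pr\{\Phi(V_{1:n'})\le l\}$. Put $\Psi_j=\min\{1,(\Phi(V_{1:j})-l)_+/\Delta\}$. Its increments lie in $[0,\kappa/\Delta]$. For $n<j\le n'$, monotonicity and \eqref{eq:ES} give
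\[
\delta\,\Pr\{\Phi(U_{1:n})\ge l+\Delta\}\le\Pr(\Psi_j=0)\Pr(\Psi_j=1)\le\Var\Psi_j\le\frac{n'\kappa}{\Delta}(\E\Psi_j-\E\Psi_{j-1}).
\]
Summing over $j$ shows that $\Pr\{\Phi(U_{1:n})\ge l+\Delta\}\le\delta$. The event in the statement implies either this event or $\Phi(V_{1:n'})<l$.
\end{proof}

The fourth lemma is the main step. It says that only a small fraction of the points of a large configuration can be close to conditionally uncorrelated. The proof turns an invariance into an identity by integrating by parts, in the manner of the loop equations of random matrix theory \cite{Johansson}. The invariance here is that a diagonal matrix commutes with the matrices of coordinates.

\begin{lemma}\label{lem:gap}
Let $Z,T\subset B(0,R)$ be disjoint sets with $|Z\cup T|\le N$. Let $\Lambda\ge1+\log N$, and suppose that $L(z\mid(Z\cup T)\setminus\{z\})\le\Lambda$ for all $z\in Z\cup T$. For $\Delta\ge0$, the number of points $z\in T$ satisfying
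\begin{equation}\label{eq:bad}
L(z\mid Z\cup T\setminus\{z\})\le L(z\mid Z)+\Delta
\end{equation}
is at most $C(\Delta+\log 3N)\,N^{1-1/d}\Lambda^{(1-a)/a}$, where $C$ depends only on $k$ and $R$.
\end{lemma}

\begin{proof}
Deleting from $T$ the points that violate \eqref{eq:bad} preserves the hypotheses, and preserves \eqref{eq:bad} for the other points. So we assume that every point of $T$ satisfies \eqref{eq:bad}, and we bound $|T|$.

Let $e(\xi)$ be the column vector $(e^{i\xi\cdot z})_{z\in Z\cup T}$, so that $K=K_{Z\cup T}=\int ee^*w\,d\xi$. For a diagonal matrix $D\succeq0$, put $G=(K+D)^{-1}$ and
\[
\varrho(\xi)=w(\xi)\,e(\xi)^*Ge(\xi),\qquad
\psi(\xi)=w(\xi)\,e(\xi)^*GDGe(\xi),\qquad
J(\xi,\zeta)=w(\xi)w(\zeta)\,|e(\xi)^*Ge(\zeta)|^2 .
\]
These functions are non-negative and $J$ is symmetric. Since $G=GDG+GKG$,
\begin{equation}\label{eq:split}
\varrho(\xi)=\psi(\xi)+\int J(\xi,\zeta)\,d\zeta .
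\end{equation}

\medskip\noindent\textbf{Step 1.} We claim that, uniformly in $D$,
\begin{equation}\label{eq:rho}
\int\varrho\le N,\qquad \sup\varrho\le C,\qquad \int_{|\xi|>W}\varrho\le1\quad\text{for } W=C\Lambda^{1/a}.
\end{equation}
The first bound is $\tr(GK)\le N$. For the second, note that $G\preceq K^{-1}$, and that $e(\xi)^*K^{-1}e(\xi)$ is the least squared norm of a function that equals $u\mapsto e^{i\xi\cdot u}$ on $Z\cup T$. Take the function $\chi(u)e^{i\xi\cdot u}$, where $\chi$ is a cutoff equal to $1$ on $B(0,R)$. By \eqref{eq:moderate} its squared norm is at most $C/w(\xi)$. For the third bound, \eqref{eq:schur} gives $e^*K^{-1}e\le N\tr(K^{-1})\le N^2e^\Lambda\le e^{3\Lambda}$, while $\int_{|\xi|>W}w\le Ce^{-bW^a/2}$.

\medskip\noindent\textbf{Step 2.} We show that, uniformly in $D$,
\begin{equation}\label{eq:psi}
\int\psi\le CN^{1-1/d}\Lambda^{(1-a)/a}.
\end{equation}
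Put $g(\xi)=\xi/|\xi|$ and $v(\xi)=\omega'(|\xi|)g(\xi)$. The function $w$ is Lipschitz and $\nabla w=-vw$ away from $0$. Let $A_j$ be the diagonal matrix of the $j$th coordinates of the points. Then $\partial_je=iA_je$, and integration by parts gives
\[
i[A_j,K]=\int\partial_j(ee^*)\,w\,d\zeta=\int ee^*\,v_j\,w\,d\zeta .
\]
Since $A_j$ commutes with $D$, we have $[G,A_j]=G[A_j,K]G$. Therefore
\[
\partial_j(e^*Ge)(\xi)=i\,e(\xi)^*[G,A_j]e(\xi)=\int|e(\xi)^*Ge(\zeta)|^2v_j(\zeta)w(\zeta)\,d\zeta .
\]
Combining this with \eqref{eq:split}, we obtain
\[
-\nabla\varrho(\xi)=\psi(\xi)v(\xi)+\int J(\xi,\zeta)\{v(\xi)-v(\zeta)\}\,d\zeta .
\]
Take the scalar product with $g(\xi)$, integrate, and use the symmetry of $J$:
\[
-\int g\cdot\nabla\varrho=\int\psi\,|v|+\frac12\iint J(\xi,\zeta)\,\{v(\xi)-v(\zeta)\}\cdot\{g(\xi)-g(\zeta)\}\,d\xi\,d\zeta .
\]
The last scalar product equals $(|v(\xi)|+|v(\zeta)|)(1-g(\xi)\cdot g(\zeta))$, which is non-negative. The left side equals $2\varrho(0)$ if $d=1$, and $(d-1)\int\varrho(\xi)|\xi|^{-1}d\xi$ if $d\ge2$. By \eqref{eq:rho} it is at most $CN^{1-1/d}$ in both cases; for $d\ge2$, split the integral at $|\xi|=N^{1/d}$. Thus $\int\psi|v|\le CN^{1-1/d}$. On $|\xi|\le W$ we have $|v|\ge W^{a-1}/C$, and $\int_{|\xi|>W}\psi\le1$ because $\psi\le\varrho$. This proves \eqref{eq:psi}.

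\medskip\noindent\textbf{Step 3.} For $t>0$, let $D$ have diagonal entries $0$ on $Z$ and $t\sigma^2(z\mid Z)$ at $z\in T$. Let $\Sigma$ be the Schur complement of $K_Z$ in $K$, rescaled to have unit diagonal, and let $\lambda_1,\dots,\lambda_{|T|}$ be its eigenvalues. The only non-zero block of $D^{1/2}GD^{1/2}$ is $t(\Sigma+t)^{-1}$. Hence
\[
\int\psi=\tr(GDGK)=\tr(GD)-\tr(GDGD)=\sum_j\frac{t\lambda_j}{(t+\lambda_j)^2}.
\]
By \eqref{eq:schur} and \eqref{eq:bad}, the diagonal entries of $\Sigma^{-1}$ are at most $e^\Delta$. Taking traces of $\Sigma$ and $\Sigma^{-1}$ gives $e^{-\Delta}/N\le\lambda_j\le N$. Now integrate the last display against $dt/t$ over $[e^{-\Delta}/(3N),3N]$. The $j$th term contributes $1/2$ on the subinterval $[\lambda_j/3,3\lambda_j]$. By \eqref{eq:psi},
\[
|T|/2\le(\Delta+2\log3N)\cdot CN^{1-1/d}\Lambda^{(1-a)/a}.\qedhere
\]
\end{proof}

We now combine the four lemmas. By \eqref{eq:adm}, we can fix $\gamma>a/(1-a)$ so close to $a/(1-a)$ that $\theta=\gamma/(\gamma+s)$ satisfies $\theta(1-a)/a<1/d$. We then fix $c>0$ such that
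\begin{equation}\label{eq:c}
6c+(\theta+c)\frac{1-a}{a}\le\frac1d .
\end{equation}
In particular $c<1/6$. Write $F^h$ for the open $h$-neighbourhood of a set $F$.

\begin{proposition}\label{prop:core}
Let $F\subset B(0,R)$ be a Borel set on which \eqref{eq:diffuse} holds with constants $C_A$ independent of $x$. Let $N^{1-c}\le n,m\le N$. Suppose that, for some $0\le\alpha_0<\alpha_1$,
\[
np\ge\alpha_1N\ \text{ and }\ mq\le\alpha_0N\ \text{ on }F,\qquad \epsilon:=(\alpha_1-\alpha_0)\Gamma(F)\ge N^{-c}.
\]
Put $h=N^{-c/\gamma}$, and let $x\sim\mu:=\Gamma(\,\cdot\mid F)$ be independent of the samples. Then
\[
\Pr\bigl\{L(x\mid X_{1:n})\le L(x\mid Y_{1:m})+N^{2c}\bigr\}\le C\Bigl(N^{-c}+\frac{\Gamma(F^h\setminus F)}{\epsilon}\Bigr),
\]
where $C$ depends only on $k$, $s$, $R$ and the $C_A$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Call an event \emph{negligible} if its probability is at most $CN^{-c}$. Put
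\[
M=\lfloor\epsilon N/6\rfloor\ge N^{1-c}/7,\qquad n_j=\lceil\alpha_0N\Gamma(F)\rceil+jM\quad(1\le j\le4),\qquad \Delta=N^{4c}.
\]
Then $n_4+M\le\alpha_1N\Gamma(F)\le N$. Also $\alpha_1\le2$, so
\begin{equation}\label{eq:balls}
n_4\,\mu(B(z,r))\le2C_AN\,r^s\{\log(e/r)\}^{-A}\qquad(z\in F,\ 0<r\le1).
\end{equation}
In particular $\mu$ has no atoms.

\medskip\noindent\textbf{Step 1.} Let $(U_i)$ and $(V_i)$ be i.i.d.\ sequences with law $\mu$. Put $\delta=M/(2N)$, and let $\Xi$ be a Poisson process with intensity $(1+\delta)m\,\bbQ|_{F^c}$. Take these three objects and $x$ to be independent. We construct the samples so that, outside a negligible event,
\begin{equation}\label{eq:couple}
V_{1:n_4}\subset X_{1:n},\qquad Y_{1:m}\subset U_{1:n_1}\cup\Xi .
\end{equation}
Since $\bbP\ge(\alpha_1N\Gamma(F)/n)\mu$, we can generate each $X_i$ from a mixture that uses the next unused $V_j$ with probability $\alpha_1N\Gamma(F)/n$. The number used has mean at least $n_4+M$ and variance at most $N$.

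For the second sample, take an independent Poisson variable $N'$ with mean $(1+\delta)\alpha_0N\Gamma(F)\le n_1-M/2$. Retain each $U_i$ with $i\le N'$ with probability $mq(U_i)/(\alpha_0N)$, and add the points of $\Xi$. The result is a Poisson process with intensity $(1+\delta)m\,\bbQ$. List its points in random order, followed by fresh draws from $\bbQ$, to obtain $(Y_i)$. By Chebyshev's inequality, \eqref{eq:couple} fails with probability at most $CN/M^2+C/(m\delta^2)\le CN^{3c-1}\le CN^{-c}$.

\medskip\noindent\textbf{Step 2.} Put $E=\Xi\cap F^h$. On the event \eqref{eq:couple}, Lemma~\ref{lem:local}(a) gives
\[
L(x\mid Y_{1:m})\le L(x\mid U_{1:n_1}\cup E)+CN^c .
\]
Apply Lemma~\ref{lem:exchange} with $Z=U_{1:n_1}$ and $T=\{x,U_{n_1+1},\dots,U_{n_2}\}$. The points of $T$ are exchangeable given $(Z,E)$. So, outside an event of probability at most $\E|E|/M\le C\,\Gamma(F^h\setminus F)/\epsilon$,
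\[
L(x\mid U_{1:n_1}\cup E)\le L(x\mid U_{1:n_2})+2\log N .
\]

\medskip\noindent\textbf{Step 3.} Put $r_N=\exp(-N^c)$. By \eqref{eq:balls} with $A>3/c$, the event that two of the points $x,U_1,\dots,U_{n_4},V_1,\dots,V_{n_4}$ are closer than $r_N$ is negligible. Given $x$, apply Lemma~\ref{lem:resample} to $\Phi(Z)=L(x\mid Z\setminus B(x,r_N))$. By Lemma~\ref{lem:local}(b) we may take $\kappa=CN^c$, and then $n_3\kappa/(M\Delta)\le CN^{-2c}$. So, outside a negligible event,
\[
L(x\mid U_{1:n_2})\le L(x\mid V_{1:n_3})+\Delta .
\]

\medskip\noindent\textbf{Step 4.} Put $\rho=N^{-1/(\gamma+s)}$, so that $N\rho^s=\rho^{-\gamma}=N^\theta$. Let $\Omega$ be the event that $x,V_1,\dots,V_{n_4}$ are $r_N$-separated and that each of them has at most $CN^\theta$ of the others within distance $\rho$. For a suitable $C$, the complement of $\Omega$ is negligible, by \eqref{eq:balls}, Chernoff's bound and a union bound. On $\Omega$, apply Lemma~\ref{lem:local}(a) to the points outside $B(z,\rho)$ and Lemma~\ref{lem:local}(b) to each point inside. This shows that every point $z$ of the configuration satisfies
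\[
L(z\mid\text{all the other points})\le\Lambda:=CN^{\theta+c}.
\]
Apply Lemma~\ref{lem:gap} with $Z=V_{1:n_3}$, $T=\{x,V_{n_3+1},\dots,V_{n_4}\}$ and $2\Delta$ in place of $\Delta$. The event $\Omega$ is symmetric in the points of $T$. Exchangeability and \eqref{eq:c} therefore give
\[
\Pr\bigl\{\Omega,\ L(x\mid V_{1:n_4})\le L(x\mid V_{1:n_3})+2\Delta\bigr\}\le\frac{CN^{4c}N^{1-1/d}N^{(\theta+c)(1-a)/a}}{N^{1-c}}\le CN^{-c}.
\]

Outside the exceptional events of the four steps,
\[
L(x\mid X_{1:n})\ge L(x\mid V_{1:n_4})\ge L(x\mid Y_{1:m})+N^{4c}-CN^c .
\]
For large $N$ this margin exceeds $N^{2c}$, also after undoing the normalisation of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=n+m$. For any $\delta>0$, each function $C_A(\cdot)$ in \eqref{eq:diffuse} is bounded outside a set of $\Gamma$-measure $\delta2^{-A}$. Combining this with inner regularity, we can cover $\{p>tq\}$, up to a null set, by countably many compact sets $F$ of positive measure with the following properties. On $F$ the constants in \eqref{eq:diffuse} are uniform, and for some $\alpha_0,\alpha_1$,
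\[
\sup_F\frac{tq}{1+t}<\alpha_0<\alpha_1<\inf_F\frac{p}{1+t}.
\]
Proposition~\ref{prop:core} applies to each such $F$ for large $n$, with $\epsilon$ fixed. Since $F$ is closed, $\Gamma(F^h\setminus F)\to0$. So, conditionally on $x\in F$, we have $L(x\mid X_{1:n})>L(x\mid Y_{1:m})+2n^c$ with probability tending to one. Finitely many of the sets $F$ cover all but an arbitrarily small part of $\{p>tq\}$, which proves the first assertion. Exchanging the two samples proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The training points are almost surely distinct. So each one has distance zero from the support of its own class and positive distance from the other support. If the class probabilities are $\pi_1,\pi_2$, then the class sizes satisfy $m/n\to t=\pi_2/\pi_1$ almost surely, and the Bayes rule compares $p$ with $tq$. The law of the test point is at most $2\Gamma$, and the decision on $\{p=tq\}$ does not affect the risk. Apply Theorem~\ref{thm:main} conditionally on the labels.
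\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The inequality $(n-j)p>jq$ is equivalent to $\eta>j/n$. For $x\sim\Gamma$, let $e_{n,j}$ be the probability that exactly one of the events $\{\sigma(x\mid X_{1:n-j})<\sigma(x\mid Y_{1:j})\}$ and $\{\eta(x)>j/n\}$ occurs. Then
\[
\E\int|\hat\eta_n-\eta|\,d\Gamma\le\frac1n+\frac1n\sum_{j=1}^{n-1}e_{n,j}.
\]
By Theorem~\ref{thm:main}, $e_{n,\lceil un\rceil}\to0$ for every $u\in(0,1)$ with $\Gamma(\eta=u)=0$. This excludes only countably many $u$, so dominated convergence proves the first assertion.

For the rate, let $\lambda\in(0,1]$ be the H\"older exponent, put $h=n^{-c/\gamma}$, and let $h\le\rho\le1$. Partition $\supp\Gamma$ into cells $F$ by a grid of cubes of side $\rho$. Averaging over translations of the grid, we may arrange that $\sum_F\Gamma(F^h\setminus F)\le Ch/\rho$. On each cell, $\eta$ takes values in an interval $[\eta_-,\eta_+]\subset[0,1]$ of length at most $\delta=C\rho^\lambda$.

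Discard the cells with $\delta\,\Gamma(F)<n^{-c}$, whose total mass is at most $C\rho^{-d}n^{-c}/\delta$. For each remaining cell, discard the indices $j$ with $\min(j,n-j)<n^{1-c}$ or $\eta_--\delta<j/n<\eta_++\delta$. If $j/n\le\eta_--\delta$, apply Proposition~\ref{prop:core} with $N=n$, sample sizes $n-j$ and $j$, and
\[
\alpha_1=2(1-j/n)\eta_-,\qquad\alpha_0=2(j/n)(1-\eta_-).
\]
Here $\epsilon\ge2\delta\,\Gamma(F)$. The case $j/n\ge\eta_++\delta$ is symmetric. Summing over cells with weights $\Gamma(F)$ gives
\[
\E\int|\hat\eta_n-\eta|\,d\Gamma\le C\bigl(\rho^\lambda+n^{-c}\rho^{-d-\lambda}+h\rho^{-1-\lambda}\bigr).
\]
Take $\rho=n^{-c''}$ with $c''>0$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Continue both samples indefinitely. The pairs $(Z_i,\eps_i)$ are then i.i.d., $Z_i\sim\Gamma$, and $\tau\le2n$ is a stopping time with $\tau/(2n)\to1$ almost surely. If $\bbP=\bbQ$, then $\eps_i$ is independent of $Z_i$ and of the past. For each $\lambda$ the product is a non-negative martingale with mean one. Thus $\E W_n=1$, and Markov's inequality proves validity.

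For an admissible pair, put $u=2\eta-1$. Theorem~\ref{thm:est}, applied conditionally on the earlier signs, gives $\E|\hat u_i(Z_i)-u(Z_i)|\to0$. Fix $\delta\in(0,1/2)$. For $0\le\lambda\le1-\delta$, concavity of the logarithm gives
\[
\sum_{i\le\tau}\log\{1+\lambda\eps_i\hat u_i(Z_i)\}\ge\lambda\sum_{i\le\tau}\log\{1+\eps_iu(Z_i)\}-\frac1\delta\sum_{i\le2n}|\hat u_i(Z_i)-u(Z_i)|.
\]
Since $1+u=p$ and $1-u=q$, the right side is $2n\{\lambda\,\JS+o_P(1)\}$, uniformly in $\lambda$. Integrating over $[1-2\delta,1-\delta]$ gives $(2n)^{-1}\log W_n\ge(1-2\delta)\JS-o_P(1)$.

The converse is the change of measure of Bahadur and Raghavachari \cite{Raghavachari}. Relative to the null pair $(\Gamma,\Gamma)$, the data have likelihood ratio $\mathcal L_n=\prod_{i\le n}p(X_i)q(Y_i)$, and $(2n)^{-1}\log\mathcal L_n\to\JS$ under $(\bbP,\bbQ)$. Every valid $p$-value $\mathfrak p$ therefore satisfies
\[
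\Pr\{\mathfrak p\le e^{-2n(\JS+2\delta)}\}\le e^{-2n\delta}+\Pr\{\mathcal L_n>e^{2n(\JS+\delta)}\}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:atom}]
We construct a Cantor set on a line, starting from an interval of length $l_0=1$. Each interval $[u,u+l_{j-1}]$ of generation $j-1$ has two children of length $l_j\le l_{j-1}/4$, starting at $u$ and at $u+l_{j-1}/2$. Distinct intervals of generation $j$ are at least $l_{j-1}/4$ apart. By Lemma~\ref{lem:local}(a), there is $\delta_j>0$, depending only on $l_{j-1}$, such that $\sigma(x\mid Z)\ge\delta_j$ whenever $x$ lies in one of these intervals and $Z$ lies in the others. Choose $l_j$ so small that $\|k_x-k_y\|<\delta_j$ for $|x-y|\le l_j$.

Let $\Gamma$ give mass $2^{-j}$ to each interval of generation $j$. Let $p$ equal $3/2$ on one interval of the first generation and $1/2$ on the other, and let $q=2-p$. Take $n=2^j$. The event in the statement occurs if $p(x)=3/2$ and the generation-$j$ interval of $x$ meets $Y_{1:n}$ but not $X_{1:n}$. The probability of this tends to $\frac12e^{-3/2}(1-e^{-1/2})$.
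\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(ii)]
It suffices to treat $x$ uniform on the cube $O=(-T/2,T/2)^d$, for arbitrary $T>0$. Take $\bbQ$ to be uniform on $O$. We will show that
\begin{equation}\label{eq:uniform}
n^{-a/d}L(x\mid Y_{1:n})\longrightarrow b_T:=b(2\pi/T)^av_d^{-a/d}\quad\text{in probability}.
\end{equation}
This implies the claim. Indeed, for every $t>0$, Theorem~\ref{thm:main} shows that with probability tending to one, $L(x\mid X_{1:n})$ exceeds $L(x\mid Y_{1:\lceil tn\rceil})$ if $T^dp_0(x)>t$, and is smaller if $T^dp_0(x)<t$. Letting $t$ range over a fine grid gives the limit $b_T(T^dp_0(x))^{a/d}$.

\medskip\noindent\textbf{Step 1.} Let $k^\circ(x,y)=\sum_\xi w(\xi)e^{i\xi\cdot(x-y)}$, where $\xi$ ranges over $(2\pi/T)\mathbb Z^d$. Its RKHS $\cH^\circ$ consists of the periodic functions $\sum_\xi c_\xi e^{i\xi\cdot x}$ with finite squared norm $\sum_\xi|c_\xi|^2/w(\xi)$. Define $L^\circ$ from $k^\circ$ as in \eqref{eq:sigma}. Let $\chi$ be a cutoff supported in $O$. Multiplication by $\chi$ maps $\cH^\circ$ boundedly into $\cH$, and multiplication by $\chi$ followed by periodisation maps $\cH$ boundedly into $\cH^\circ$. Both statements follow from Schur's test: by \eqref{eq:moderate}, the kernels of these maps in normalised Fourier coordinates are at most $C|\hat\chi(\xi-\zeta)|e^{C|\xi-\zeta|^a}$. By \eqref{eq:sigma}, $|L(x\mid Z)-L^\circ(x\mid Z)|$ is thus bounded uniformly over $Z\subset O$ and $x\in\{\chi=1\}$. The last set can contain any compact part of $O$, so it suffices to prove \eqref{eq:uniform} for $L_n:=L^\circ(x\mid Y_{1:n})$.

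\medskip\noindent\textbf{Step 2.} List the lattice points as $\xi_1,\xi_2,\ldots$ in order of increasing length, and put $\lambda_j=w(\xi_j)$. Counting lattice points gives
\[
-\log\lambda_j\sim-\log\sum_{l\ge j}\lambda_l\sim b_Tj^{a/d}.
\]
Let $K_n$ be the Gram matrix of $Y_{1:n}$ for $k^\circ$. Its $j$th largest eigenvalue is at most $n\sum_{l\ge j}\lambda_l$. Keeping only the first $n$ frequencies can only decrease its determinant. Hence
\[
\bigl|\det(e^{i\xi_j\cdot Y_l})_{j,l\le n}\bigr|^2\prod_{j\le n}\lambda_j\le\det K_n\le\prod_{j\le n}\Bigl(n\sum_{l\ge j}\lambda_l\Bigr).
\]
The determinant on the left is a non-zero Laurent polynomial, with integer coefficients, in $nd$ independent uniform points of the unit circle. The expectation of its log-modulus is a logarithmic Mahler measure, and so is non-negative \cite[Chapter~3]{EW}. By \eqref{eq:schur},
\[
\sum_{j<n}\E L_j=-\E\log\det K_n\sim\frac{b_Tn^{1+a/d}}{1+a/d}.
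\]
Since $\E L_j$ is non-decreasing, it follows that $\E L_n\sim b_Tn^{a/d}$.

\medskip\noindent\textbf{Step 3.} Inequality \eqref{eq:mult} also holds on the torus. Applying it to $\varphi(u)=\sum_{l\le d}\{1-\cos(2\pi(u_l-y_l)/T)\}$ with $y=Y_j$ gives
\[
0\le L_j-L_{j-1}\le C+4\log^+\{1/\dist(x,Y_j)\},
\]
where the distance is taken on the torus. The right side has exponential tails, so \eqref{eq:ES} gives $\Var L_j\le Cj\log j\,(\E L_j-\E L_{j-1})+C$ for $j\ge2$. Fix $\delta\in(0,1)$. By averaging, each of the intervals $[(1-\delta)n,n]$ and $[n,(1+\delta)n]$ contains an index $j$ with $\Var L_j=O(n^{a/d}\log n)$. Chebyshev's inequality and the monotonicity of $L_j$ prove \eqref{eq:uniform}.
\end{proof}

For the remaining parts we return to a general $w$ as in \eqref{eq:kernel}.

\begin{proof}[Proof of Theorem~\ref{thm:tri}(i)]
Here $w\asymp(1+|\xi|)^{-\beta}$ with $\beta>d$. Put $h=n^{-1/d}$. If $X_{1:n}$ misses $B(x,h)$, then a smooth bump of radius $h$ in \eqref{eq:sigma} gives $\sigma^2(x\mid X_{1:n})\ge h^{\beta-d}/C$.

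Fix an integer $\ell>\beta/2$, and take disjoint balls $B_j$ centred at the points of a unisolvent set for polynomials of degree less than $\ell$. If the balls are small enough, then for any $z_j\in B_j$ there are uniformly bounded $c_j$ such that $\sum_jc_j\pi(z_j)=\pi(0)$ for all such polynomials $\pi$. If $Y_{1:m}$ contains a point $x+\delta hz_j$ in every ball $x+\delta hB_j$, then
\[
\sigma^2(x\mid Y_{1:m})\le\int\Bigl|1-\sum_jc_je^{i\delta h\xi\cdot z_j}\Bigr|^2w(\xi)\,d\xi\le C\int\min(1,|\delta h\xi|^{2\ell})\,|\xi|^{-\beta}d\xi=C(\delta h)^{\beta-d}.
\]
For a small fixed $\delta$, the two events together imply $\sigma(x\mid Y_{1:m})<\sigma(x\mid X_{1:n})$. They are independent, and their probabilities have positive limits if $x$ is a Lebesgue point of both densities with $q_0(x)>0$. The other ordering is symmetric.
\end{proof}

For analytic kernels we use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $I$ is a cube, $E\subset I$ has positive volume $|E|$, and $\pi$ is a polynomial of degree at most $\ell$, then $\|\pi\|_I\le(4d|I|/|E|)^\ell\|\pi\|_E$, where $\|\cdot\|_E$ is the supremum norm on $E$. Applying this to sublevel sets shows that, if $x$ has a bounded density on $I$, $\ell\ge1$ and $\pi\ne0$,
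\begin{equation}\label{eq:remez}
\E\log\bigl(\|\pi\|_I/|\pi(x)|\bigr)\le C\ell .
\end{equation}
From now on $I=[-1,1]^d$. Expansion in Chebyshev polynomials shows that the absolute values of the coefficients of $\pi$ have sum at most $e^{C\ell}\|\pi\|_I$.

\begin{lemma}\label{lem:analytic}
Let $a\ge1$ and put $\ell_n=(d!\,n)^{1/d}$.
\begin{enumerate}
\item[(a)] Let $T\ge1$, let $x$ have a bounded density on $TI$, and let $Z_n$ be a set of $n$ points independent of $x$. Then
\[
L(x\mid Z_n)\le2(1-1/a)\ell_n\log\ell_n+O_P(\ell_n),
\]
uniformly over all $Z_n$ and all densities with a given bound.
\item[(b)] Let $V_1,V_2,\ldots$ be i.i.d.\ with a bounded density on $I$, let $\delta\in(0,1)$, and put $\ell=\lfloor(1-\delta)\ell_n\rfloor$. There is a tight sequence $A_n$ such that, for large $n$ and all $x_0\in\bbR^d$, $r>0$ and $x\in x_0+2rI$,
\[
L(x\mid x_0+rV_{1:n})\ge2\ell\,\{(1-1/a)\log\ell-\log r-A_n\}.
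\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\ell=\lceil\ell_n\rceil$. Since $\binom{\ell+d}{d}>n$, some polynomial $\pi$ of degree at most $\ell$ vanishes on $Z_n$ and has $\|\pi\|_{TI}=1$. With $\vartheta=\ell^{1/a-1}/T\le1$ and $\sinc u=(\sin u)/u$, put
\[
f(y)=\pi(y)\prod_{j\le d}\sinc(\vartheta y_j)^{\ell+1}.
\]
The spectrum of $f$ lies in $\{|\xi|\le C\ell^{1/a}\}$, where $1/w\le e^{C\ell}$. Using $|y_j\sinc(\vartheta y_j)|\le1/\vartheta$ in each monomial gives $\|f\|\le e^{C\ell}\|f\|_{L^2}\le e^{C\ell}\vartheta^{-\ell}$. On $TI$ we have $|f|\ge e^{-C\ell}|\pi|$. The claim follows from \eqref{eq:sigma} and \eqref{eq:remez}.

(b) Let $\mathbf m(y)$ be the vector of the $D$ monomials of degree less than $\ell$, and put $G_j=\sum_{i\le j}\mathbf m(V_i)\mathbf m(V_i)^\top$. For large $n$ we have $n-D\ge\delta n/2$. The ratio of the $j$th leading minor of $(\mathbf m(V_1),\dots,\mathbf m(V_D))$ to the previous one is a polynomial in $V_j$ with one coefficient equal to $1$. So \eqref{eq:remez} and the bound on coefficients give $\E\log\det G_D\ge-C\ell D$. Hadamard's inequality gives $\det G_n\le n^D$.

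For $j\ge D$, put $H_j(y)=1+\mathbf m(y)^\top G_j^{-1}\mathbf m(y)$. Then $\det G_{j+1}/\det G_j=H_j(V_{j+1})$, and $H_j$ decreases with $j$. Hence
\[
\E\log H_n(V_{n+1})\le\frac{C\ell D+D\log n}{n-D}\le C\ell .
\]
Since $H_n\ge1$ is a polynomial of degree at most $2\ell$, \eqref{eq:remez} gives $\E\log\|H_n\|_I\le C\ell$. Every polynomial $\pi$ of degree less than $\ell$ satisfies $\pi(y)^2\le H_n(y)\sum_{i\le n}\pi(V_i)^2$. Using the Remez inequality once more to pass to $2I$, we obtain a tight sequence $A_n'\ge0$ such that
\[
\|\pi\|_{2I}\le e^{A_n'\ell}\max_{i\le n}|\pi(V_i)|\quad\text{for all such }\pi .
\]
Let $f$ vanish on $x_0+rV_{1:n}$ and satisfy $\|f\|\le1$. Let $\pi$ be the Taylor polynomial of degree $\ell-1$ of $y\mapsto f(x_0+ry)$ at $0$. On $2I$ the remainder is at most
\[
\frac{(Cr)^\ell}{\ell!}\Bigl(\int|\xi|^{2\ell}w(\xi)\,d\xi\Bigr)^{1/2}\le(Cr\ell^{1/a-1})^\ell .
\]
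The same quantity bounds each $|\pi(V_i)|$. Thus $|f|\le(1+e^{A_n'\ell})(Cr\ell^{1/a-1})^\ell$ on $x_0+2rI$, and \eqref{eq:sigma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(iii) and (iv)]
For (iv), it suffices to treat $x$ uniform on a cube $TI$. Lemma~\ref{lem:analytic}(a) gives the upper bound. For any $\delta\in(0,1/2)$ we have $\bbP\ge(1-\delta)\bbP'$, where $\bbP'$ has a bounded density on a cube $rI$ with $r\ge T$. With probability tending to one, $X_{1:n}$ contains $\lfloor(1-2\delta)n\rfloor$ i.i.d.\ draws from $\bbP'$. Apply Lemma~\ref{lem:analytic}(b) to these draws and let $\delta\to0$.

For (iii), let $\bbQ$ be uniform on $I$ and let $\bbP$ be uniform on $x_0+rI$, where $r\le1/4$. First take $x_0$ uniform on $\frac12I$ and, given $x_0$, take $x$ uniform on the shell $x_0+(2rI\setminus rI)$. Then $p_0(x)=0$, and $x$ has a density on $I$ bounded by $1$, whatever the value of $r$. By Lemma~\ref{lem:analytic}, there is a constant $A$ independent of $r$ such that, for large $n$, with probability at least $1/2$,
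\[
L(x\mid Y_{1:n})\le A\ell_n\quad\text{and}\quad L(x\mid X_{1:n})\ge2\lfloor\ell_n/2\rfloor\{\log(1/r)-A\}.
\]
For a small fixed $r$, these inequalities imply $\sigma(x\mid X_{1:n})<\sigma(x\mid Y_{1:n})$. By the reverse Fatou lemma, there is an $x_0$ for which the conditional probability of this ordering has upper limit at least $1/2$. The shell has positive $\bbQ$-measure, which proves (iii).

The last assertion of the theorem follows from Theorem~\ref{thm:main} when $0<a<1$, from (i) when $a=0$, and from (iii) when $a=1$. When $a>1$, it follows from (iv) by taking $t=2$ and any pair with $\Gamma(p>2q)>0$.
\end{proof}

\end{document}
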